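# WORST-CASE OPTIMAL TWO-SIDED ERROR BOUNDS FOR A CLASS OF NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton-like methods with outdated linear operators under Potra's hypotheses, the auxiliary starting point entering only the initial operator. We find the exact range of the error, over all Banach spaces, for every possible sequence of step lengths. This gives the least ratio of upper to lower bound that any a posteriori estimate can guarantee. For the simplified Newton method in the limiting case of Kantorovich's condition, this ratio is asymptotic to $2n$ at step $n$. It is still of order $n$ in Euclidean spaces of dimension greater than $n$, but is bounded in each fixed dimension. Our examples also refute a published lower error bound.

## 1. Introduction

Consider an equation $f(x)=0$ between real Banach spaces, and the iteration

$$x_{n+1}=x_n-P_n^{-1}f(x_n),\qquad P_n\in\{\delta f(x_{p_n},x_{q_n}),\ \delta f(x_{q_n},x_{p_n})\}. \tag{1}$$

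Here $\delta f$ approximates the derivative, and $(p_n)$, $(q_n)$ are nondecreasing integer sequences with $p_0=0$, $q_0=-1$ and $q_n\le p_n\le n$. These sequences and the order of the arguments form the *schedule*, which is fixed in advance. We assume throughout that

$$q_n=-1\quad\text{implies}\quad p_n=0\ \text{ and }\ P_n=P_0. \tag{2}$$

This holds for Newton's method, the secant method, and their simplified and $m$-step versions.

Extending work of Dennis [2], Potra [8] gave a convergence condition for (1), with upper and lower bounds for the error $e_n=\|x_n-x^*\|$. Each bound is attained by a scalar function. This leaves open how well the error can be determined from everything that the iteration has computed.

In Section 2 we answer this question exactly, in the worst case over Banach spaces and for every schedule satisfying (2). In Section 3 we examine the role of the space. For the simplified Newton method, a Euclidean norm of large dimension gains at most a constant factor, whereas a fixed dimension makes the uncertainty bounded in $n$. Section 4 treats particular methods and earlier results. It shows that the lower bound of [8] fails whenever $0\le q_n<n$.

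## 2. Error estimates and their optimal ratio

Let $a,b>0$ and $c\ge0$ satisfy $ac+2\sqrt{ab}\le1$. Put

$$d=\frac{\sqrt{(1-ac)^2-4ab}}{2a},\quad t_{-1}=\frac{1+ac}{2a},\quad t_0=\frac{1-ac}{2a},\quad t_{n+1}=t_n-\frac{t_n^2-d^2}{t_{p_n}+t_{q_n}},$$

and $\theta_n=t_{p_n}+t_{q_n}-t_n$. The sequence $(t_n)_{n\ge0}$ decreases strictly to $d$.

**Definition 1** ([8]). A problem of class $C(a,b,c)$ consists of a map $f:D\subset X\to Y$, Fréchet differentiable in the interior of the convex set $D$, two interior points $x_0,x_{-1}$, and operators $\delta f(x,y)\in L(X,Y)$. It is required that $P_0$ be boundedly invertible, that $\|x_0-x_{-1}\|\le c$ and $\|P_0^{-1}f(x_0)\|\le b$, and that

$$\|P_0^{-1}(\delta f(x,y)-f'(z))\|\le a(\|x-z\|+\|y-z\|) \tag{3}$$

for all interior points $x,y,z$. Finally, $f$ is defined and continuous at each point of the closed ball with center $x_1$ and radius $t_1-d$.

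Replacing $f$ by $P_0^{-1}f$ and multiplying the norm by $a$, we assume from now on that $Y=X$, $P_0=I$ and $a=1$. Then $t_{-1}+t_0=1$, $b=t_0^2-d^2$, and $f'$ is 2-Lipschitz. Conversely, if $f'$ is 2-Lipschitz, its mean value over $[x,y]$ satisfies the normalized condition (3).

**Definition 2.** The *record* at step $n$ consists of the points $x_{-1},\dots,x_{n+1}$, the values $f(x_{-1}),\dots,f(x_n)$ and the operators $P_0,\dots,P_n$. Let $\kappa_n(X)$ be the least $\kappa\ge1$ for which there are functions $\underline e,\overline e$ of the record with

$$\underline e\le e_n\le\overline e\le\kappa\,\underline e$$

for all problems of the class in $X$. Put $K_n=\sup_X\kappa_n(X)$.

The functions are arbitrary and may depend on $X$, the constants and the schedule. Two problems with the same record and errors $e_n,e_n'>0$ show that $\kappa_n(X)\ge e_n/e_n'$.

Given numbers $\Delta_k\ge0$, which will be the step lengths, put

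$$s_{-1}=t_{-1},\quad s_0=t_0,\quad s_{k+1}=s_k-\Delta_k,\quad \sigma_k=s_{p_k}+s_{q_k},\quad \mu_k=\sigma_k-2s_k.$$

Call $\Delta_0,\dots,\Delta_n$ *admissible* if

$$\Delta_0\le b,\qquad \sigma_{k+1}\Delta_{k+1}\le(\mu_k+\Delta_k)\Delta_k\quad(0\le k<n). \tag{4}$$

The numbers $t_k-t_{k+1}$ satisfy (4) with equality, both sides of the second relation being $t_{k+1}^2-d^2$. As functions of the preceding lengths, $\mu_k$ is nondecreasing and $s_k,\sigma_k$ are nonincreasing. By induction, every admissible sequence therefore satisfies

$$s_k\ge t_k,\qquad \mu_k\le\theta_k-t_k,\qquad \sigma_k\Delta_k\le t_k^2-d^2,\qquad \Delta_k\le t_k-t_{k+1}. \tag{5}$$

Define

$$L_n=\sqrt{(s_n+\mu_n)^2+\sigma_n\Delta_n}-(s_n+\mu_n),\qquad U_n=s_n-\sqrt{s_n^2-\sigma_n\Delta_n}.$$

By (5), $U_n\le t_n-d$. The interval $[L_n,U_n]$ is the set of all $e\in[0,s_n]$ such that

$$\sigma_n|e-\Delta_n|\le(\mu_n+e)e. \tag{6}$$

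The first theorem follows from the argument of [8]. We include the proof because its lower bound differs from the one stated there.

**Theorem 1.** *For a problem of the class, the iteration (1)–(2) is well defined and converges to a root $x^*$. The lengths $\Delta_k=\|x_{k+1}-x_k\|$ are admissible, and $L_n\le e_n\le U_n$. If $y$ is an interior root and $\|y-x_n\|\le t_n-d$ for some $n\ge0$, then $y=x^*$.*

*Proof.* Suppose that $x_0,\dots,x_n$ are defined and interior. We have $\|x_k-x_j\|\le s_j-s_k$ for $-1\le j\le k\le n$. If $q_n\ge0$, two applications of (3) with $z=x_0$ give

$$\|I-P_n\|\le c+2s_0-\sigma_n=1-\sigma_n.$$

If $q_n=-1$, the same holds by (2). Thus $\|P_n^{-1}\|\le1/\sigma_n$ whenever $\sigma_n>0$. Integrating (3), we obtain at each point $y$ of continuity of $f$

$$\|f(y)-f(x_n)-P_n(y-x_n)\|\le(\mu_n+\|y-x_n\|)\|y-x_n\|. \tag{7}$$

If $\Delta_0,\dots,\Delta_n$ are admissible, (5) gives $\|x_{n+1}-x_1\|<t_1-d$ and $\sigma_{n+1}>0$. Hence $x_{n+2}$ is defined, and (7) with $y=x_{n+1}$ gives the next inequality (4). It follows that the iterates converge to a root $x^*$, with $e_n\le t_n-d\le s_n$.

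For a root $y$, (7) yields

$$\sigma_n\|y-x_{n+1}\|\le(\mu_n+\|y-x_n\|)\|y-x_n\|. \tag{8}$$

Taking $y=x^*$ and using $|e_n-\Delta_n|\le e_{n+1}$, we see that $e_n$ satisfies (6). By (5) and (8), $\|y-x_n\|\le t_n-d$ implies $\|y-x_{n+1}\|\le t_{n+1}-d$. This proves the last assertion. □

Every value allowed by Theorem 1 occurs, and even the full record may fail to exclude any of them.

**Theorem 2.** *Let $\Delta_0,\dots,\Delta_n$ be positive and admissible. For each $e\in[L_n,U_n]$ there is a quadratic problem of the class in $\ell_1^{n+2}$ with these step lengths and with $e_n=e$. All these problems have the same record at step $n$, and they satisfy $\delta f(x,y)(x-y)=f(x)-f(y)$.*

*Proof.* Denote the unit vectors by $u_{-1},\dots,u_n$. Put $\Delta_{-1}=c$ and $x_k=\sum_{-1\le i<k}\Delta_iu_i$, so that $\|x_k-x_j\|=|s_k-s_j|$. By (4) and (6), the vectors

$$h_k=\frac{\sigma_{k+1}\Delta_{k+1}}{(\mu_k+\Delta_k)\Delta_k}\,u_{k+1}\quad(0\le k<n),\qquad h_n=\frac{\sigma_n(e-\Delta_n)}{(\mu_n+e)e}\,u_n$$

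have norm at most 1. Define a bilinear map by $B(u_{-1},u_{-1})=u_{-1}$ and, for $k\ge0$ and $i\le k$,

$$B(u_i,u_k)=\begin{cases}u_k,&i<p_k,\\ h_k,&i\ge p_k,\end{cases}\qquad B(u_k,u_i)=\begin{cases}u_k,&i<q_k,\\ h_k,&i\ge q_k.\end{cases}$$

The two rules agree for $i=k$, and $\|B(x,y)\|\le\|x\|\|y\|$. Set

$$f(x)=(1+c)x-B(x,x)-cu_{-1}-\Delta_0u_0.$$

For $\|x\|\ge\|y\|$ put $\delta f(x,y)=(1+c)I-B(x,\cdot)-B(\cdot,y)$, and otherwise put $\delta f(x,y)=\delta f(y,x)$. The secant equation follows by expansion. For either order of the arguments,

$$P_k=(1+c)I-B(x_{p_k},\cdot)-B(\cdot,x_{q_k}). \tag{9}$$

Since $B(u_{-1},\cdot)=I$, we have $P_0=I$. Condition (3) follows from $\delta f(x,y)-f'(z)=B(z-x,\cdot)+B(\cdot,z-y)$, valid for $\|x\|\ge\|y\|$. Also $f(x_0)=-\Delta_0u_0$. Thus the problem belongs to the class.

The definition of $B$ gives $P_ku_k=\sigma_ku_k$ and $f'(x_k)u_k=\sigma_ku_k-\mu_kh_k$. Hence

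$$f(x_k+tu_k)=f(x_k)+\sigma_ktu_k-(\mu_k+t)t\,h_k. \tag{10}$$

By induction, $f(x_k)=-\sigma_k\Delta_ku_k$ for $0\le k\le n$, so $x_1,\dots,x_{n+1}$ are the iterates. By (10), $x_n+eu_n$ is a root. Since $e\le t_n-d$, it is $x^*$.

The parameter $e$ enters only $B(u_i,u_n)$ with $i\ge p_n$ and $B(u_n,u_i)$ with $i\ge q_n$. For $k\le n$, formula (9) uses only $B(u_i,\cdot)$ with $i<p_n$ and $B(\cdot,u_i)$ with $i<q_n$. The record is therefore independent of $e$. □

**Corollary.** *For every schedule satisfying (2) and every $n\ge0$,*

$$K_n=\kappa_n(\ell_1^{n+2})=\frac{\theta_n+\sqrt{\theta_n^2+t_n^2-d^2}}{t_n+d}. \tag{11}$$

*If $d=0$, then $(K_n)$ is bounded if and only if $(n-q_n)$ is bounded.*

*Proof.* For $\Delta_n>0$ we have

$$\frac{U_n}{L_n}=\frac{s_n+\mu_n+\sqrt{(s_n+\mu_n)^2+\sigma_n\Delta_n}}{s_n+\sqrt{s_n^2-\sigma_n\Delta_n}}.$$

This increases with $\mu_n/s_n$ and $\sigma_n\Delta_n/s_n^2$. By (5), both are largest for $\Delta_k=t_k-t_{k+1}$. Theorems 1 and 2 now give (11).

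For $d=0$, (11) is bounded exactly when $t_{q_n}/t_n$ is bounded. The inequalities

$$\tfrac12\le t_{k+1}/t_k\le1-t_k/(2t_{q_k})\qquad(k\ge0)$$

show that this is equivalent to boundedness of $n-q_n$. □

## 3. The influence of the space

The *simplified Newton method* is the case $c=0$, $p_n=0$, $q_n=-1$, so that $P_n=f'(x_0)=I$ and $b=\frac14-d^2$. For this method we take $x_0=0$ and write $g(x)=x-f(x)$. Then $x_{k+1}=g(x_k)$ and $\|g'(x)\|\le2\|x\|$.

Let $\tau_0=\frac12$ and $\tau_{k+1}=\tau_k-\tau_k^2$, so that $1\le1/\tau_{k+1}-1/\tau_k\le2$. Lengths admissible for $b$ are admissible for $\frac14$. Hence (5) gives $t_k\ge\tau_k$, and

$$\frac1{2k+2}\le\tau_k\le\frac1{k+2},\qquad \Delta_k\le\tau_k^2,\qquad e_k\le\tau_k,\qquad \|x_k\|\le\tfrac12-\tau_k. \tag{12}$$

Theorem 2 uses linearly independent steps whose lengths add exactly. This is impossible in a Hilbert space. Nevertheless, the order of the ratio is the same there.

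**Theorem 3.** *For the simplified Newton method and $N>n\ge1$,*

$$\frac1{4d+640/n}\le\kappa_n(\ell_2^N)\le K_n\le\frac8{4d+1/n}.$$

*Proof.* Here $\theta_n=1-t_n$, so (11) gives $K_n\le2/(t_n+d)$. This proves the last inequality. For the first, put

$$\varepsilon=40/n,\qquad \xi=d+4\varepsilon,\qquad \rho=\tfrac12-\xi,\qquad r=1-1/n.$$

We must show that $\kappa_n\ge1/(4\xi)$, and we may assume $\xi<\frac14$. We shall construct an iteration that reaches a root of norm $\rho$ in exactly $n$ steps, and then perturb it in two indistinguishable ways.

*(i) Almost invariant vectors.* Let $H^2$ be the Hilbert space of power series with real square summable coefficients. Let $W$ be the backward shift, so that $W^*$ is multiplication by $z$. With $h=\pi/(n+1)$, put

$$\varphi(z)=\sum_{j=1}^n\sin^2(jh)\,z^{j-1}.$$

Then $\|\varphi\|^2=3(n+1)/8$. The coefficients, extended by zero, have first differences at most $h$ and second differences at most $2h^2$ in modulus. Therefore

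$$\|(1-z)\varphi\|\le6n^{-1}\|\varphi\|,\qquad \|(1-z)^2\varphi\|\le33n^{-2}\|\varphi\|.$$

Let $\mathcal G$ be the compact convex set of polynomials $\Gamma=\sum_{k<n}\gamma_kz^k$ with $\gamma_0=1$ and $0\le\gamma_{k+1}\le r\gamma_k$. The polynomial $(1-rz)\Gamma$ has constant term 1, and its other coefficients are nonpositive. As in the Eneström–Kakeya theorem, it follows that for $|z|\le1$

$$|(1-rz)\Gamma(z)|\ge\Gamma(1)/n,\qquad |\Gamma(z)|\le\Gamma(1).$$

Thus the unit vector $u=(\varphi/\Gamma)/\|\varphi/\Gamma\|\in H^2$ depends continuously on $\Gamma$. Computing norms on the unit circle and writing $1-rz=(1-z)+z/n$, we get

$$\|u-W^*u\|\le n\|(1-z)(1-rz)\varphi\|/\|\varphi\|\le\varepsilon.$$

Since $W^*$ is an isometry, also $\langle Wu,u\rangle\ge1-\varepsilon^2/2$ and $\|Wu-u\|\le\varepsilon$.

*(ii) A quadratic problem for each $\Gamma$.* Put

$$Q(x)=2\langle x,u\rangle x-\|x\|^2u,\qquad g(x)=\rho u+W(Q(x)-\rho^2u). \tag{13}$$

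Expansion gives $\frac14\|Q'(x)y\|^2=\|x\|^2\|y\|^2-\det\operatorname{Gram}(u,x,y)$. Hence $g'$ is 2-Lipschitz, and $g'(0)=0$. Moreover,

$$\|g(0)\|^2=\rho^2\|u-\rho Wu\|^2\le(\tfrac14-\xi^2)^2+\varepsilon^2/8<(\tfrac14-d^2)^2=b^2. \tag{14}$$

So $x-g(x)$ belongs to the class, and $x^*=\rho u$ by Theorem 1. Write

$$w_k=\rho u-x_k,\qquad \alpha_k=2\langle x_k,u\rangle,\qquad \beta_k=\|w_k\|^2,\qquad \nu_k=2\rho\alpha_k+\beta_k=\|x_k+\rho u\|^2.$$

From (13) we obtain

$$w_{k+1}=Wy_k,\qquad y_k=\alpha_kw_k+\beta_ku,\qquad \|y_k\|^2=\nu_k\beta_k. \tag{15}$$

By (12), $|\alpha_k|\le1$, $0\le\nu_k\le1$ and $\|y_k\|\le\|w_k\|\le1/(k+2)$. Let $w_k^\perp$ be the component of $w_k$ orthogonal to $u$. Then $w_0^\perp=0$ and $\|w_{k+1}^\perp\|\le\|w_k^\perp\|+\varepsilon/2$. Hence

$$\|w_k^\perp\|^2\le\frac{k\varepsilon}2\cdot\frac1{k+2}\le\frac\varepsilon2.$$

Since $\alpha_{k+1}=2\rho-2\langle y_k,W^*u\rangle$, it follows that

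$$\begin{aligned}\alpha_{k+1}-\nu_k&\ge2\rho-2\langle y_k,u\rangle-\nu_k-\varepsilon\\&=4\rho\xi+\langle w_k,u\rangle^2-3\|w_k^\perp\|^2-\varepsilon\ \ge\ \varepsilon.\end{aligned}$$

Consequently

$$\alpha_{k+1}\ge\varepsilon,\qquad \beta_{k+1}\le\nu_k\beta_k\le r\alpha_{k+1}\beta_k. \tag{16}$$

*(iii) Termination at step $n$.* Put $A_0=1$, $A_k=\alpha_1\cdots\alpha_k$ and $\gamma_k'=\beta_k/(\beta_0A_k)$. By (16), $\Gamma\mapsto\sum_{k<n}\gamma_k'z^k$ is a continuous map of $\mathcal G$ into itself. By Brouwer's theorem it has a fixed point, which we now take as $\Gamma$.

Since $\alpha_0=0$, induction in (15) gives

$$\frac{w_j}{\beta_0A_{j-1}}=\sum_{k<j}\gamma_kW^{j-k}u=W^j\Big(u\sum_{k<j}\gamma_kz^k\Big),\qquad1\le j\le n. \tag{17}$$

Thus $w_n$ is a multiple of $W^n\varphi=0$. If $w_j=0$ for some $1\le j<n$, then $\gamma_k=0$ for all $k\ge j$, and (17) gives $W^j\varphi=0$. This is impossible, since $\varphi$ has degree $n-1$. Hence $x_n=\rho u$ differs from $x_0,\dots,x_{n-1}$.

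By (17) with $j=n$, the space $E=\operatorname{span}(u,\dots,W^{n-1}u)$ is invariant under $W$. It contains all the iterates.

*(iv) Two problems with one record.* Identify $\ell_2^N$ with an orthogonal sum $E\oplus F$, and take a unit vector $\zeta\in F$. Let $W_\pm=W|_E\oplus(\pm I)$, and define $Q$ on $E\oplus F$ by (13). Choose a smooth compactly supported function $\chi$ which equals 1 near $x_n$ and vanishes near $x_0,\dots,x_{n-1}$. For small $\eta>0$ put

$$f_\pm(x)=x-\rho u-W_\pm(Q(x)-\rho^2u)-\eta\chi(x)\zeta.$$

The derivatives have a common Lipschitz constant $2\lambda$, where $\lambda=1+O(\eta)$. After the norm is multiplied by $\lambda$, both problems belong to the class, because (14) is strict. Their records at step $n$ coincide, the last value being $f_\pm(x_n)=-\eta\zeta$.

We have $f_\pm'(x_n)=I-2\rho W_\pm$. The inverse function theorem gives roots

$$x_n+\frac{\eta}{1\mp2\rho}\,\zeta+O(\eta^2).$$

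For small $\eta$, Theorem 1 identifies them with the limits of the two iterations. Letting $\eta\to0$, we obtain

$$\kappa_n(\ell_2^N)\ge\frac{1+2\rho}{1-2\rho}=\frac{1-\xi}{\xi}\ge\frac1{4\xi}.\qquad\square$$

We next show that the dimension of such examples must grow. The reason is that in a fixed dimension, slow convergence cannot later become arbitrarily fast.

**Lemma.** *Let $\dim X=N$, $M=3N^2\,32^N$, and let $A\in L(X,X)$ have norm at most 1. Suppose that $\|v_{j+1}-Av_j\|\le\|v_j\|/M$ for $0\le j<J$, and that $2^i\|v_i\|\ge M\|v_0\|$ for some $i<J$. Then $\|v_{J-1}\|\le M\|v_J\|$.*

*Proof.* By John's theorem there is a Euclidean norm with $\|x\|\le|x|\le\sqrt N\|x\|$. Extend it to the complexification. Then $|A^k|\le\sqrt N$ for all $k$. Let $\psi(z)=\prod_j(z-\lambda_j)$ be the characteristic polynomial of $A$, where $|\lambda_j|\le1$.

By Chebyshev's theorem, a monic polynomial of degree $N$ exceeds $16^{-N}$ in modulus somewhere on $[\frac14,\frac12]$. Applied to $\prod_j(r-|\lambda_j|)$, this gives $r\in[\frac14,\frac12]$ with $|\psi(z)|\ge16^{-N}$ on $|z|=r$. By the Cayley–Hamilton theorem,

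$$\psi(z)(z-A)^{-1}=\sum_{l=1}^N\prod_{j<l}(z-\lambda_j)\prod_{j>l}(A-\lambda_j).$$

Hence $|(z-A)^{-1}|\le N^{3/2}32^N$ on this circle. Now

$$(z-A)\sum_{j<J}v_jz^{-j}=zv_0+\sum_{j<J}(v_{j+1}-Av_j)z^{-j}-v_Jz^{1-J}.$$

With $S^2=\sum_{j<J}r^{-2j}\|v_j\|^2$, Parseval's identity gives

$$S\le\tfrac M3\big(\|v_0\|+S/M+r^{1-J}\|v_J\|\big).$$

Since $S\ge2^i\|v_i\|\ge M\|v_0\|$, we conclude that $r^{1-J}\|v_{J-1}\|\le S\le Mr^{1-J}\|v_J\|$. □

**Theorem 4.** *For the simplified Newton method in any normed space $X$ of dimension $N$, we have $\kappa_n(X)\le256M^2$, where $M=3N^2\,32^N$. This holds for all $n$ and all $b\le\frac14$.*

*Proof.* Put $\varepsilon=1/(32M)$, $\xi=\frac12-\|x_n\|$ and $m=\lfloor\varepsilon/\xi\rfloor$. By (12), $e_n\le\tau_n\le\xi$ and $n+1\ge1/(2\xi)$. Also

$$e_{k+1}\le(\|x_k\|+\|x^*\|)e_k\le(\|x_k\|+\tfrac12)e_k\le e_k. \tag{18}$$

If $m=0$, then (18) gives $\Delta_n/2\le e_n\le\Delta_n/\varepsilon$, which suffices. Let $m\ge1$, so that $\varepsilon/2\le m\xi\le\varepsilon$. We prove the computable estimate

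$$\frac{\|x_n-x_{n-m}\|}{M+1}\le e_n\le128M\,\|x_n-x_{n-m}\|. \tag{19}$$

For $n-m\le k\le n$ we have $\tau_k\le4\xi$, and hence $\|x_k\|\le\frac12-\xi+16m\xi^2\le\frac12-\frac\xi2$. By (18),

$$e_{n-m}\ge(1-\xi/2)^{-m}e_n\ge(1+\varepsilon/4)e_n.$$

This gives the upper bound in (19).

For the lower bound, choose $k_0\equiv n\pmod m$ with $0\le k_0-1/(32\xi)<m$. Put $v_j=x_{k_0+jm}-x^*$, $J=(n-k_0)/m$ and $G=\lim_kg'(x_k)$. Then $\|G\|\le1$, and for $k\ge k_0$

$$\|x_{k+1}-x^*-G(x_k-x^*)\|\le e_k^2\le32\xi e_k.$$

Since the errors do not increase, $\|v_{j+1}-G^mv_j\|\le32m\xi\|v_j\|\le\|v_j\|/M$.

The index $k=k_0+Mm$ satisfies $k+1\le1/(8\xi)$. Thus $M<J$ and $\tau_k\ge4\xi$, so that

$$\|v_M\|\ge\|x_n\|-e_n-\|x_k\|\ge\tau_k-2\xi\ge2\xi\ge\|v_0\|/16.$$

As $2^M\ge16M$, the Lemma applies with $A=G^m$ and $i=M$. It gives $e_{n-m}\le Me_n$, and the lower bound in (19) follows. □

On the real line, one constant serves for all schedules.

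**Proposition.** *For every schedule satisfying (2) and every $n\ge1$, $\kappa_n(\mathbb R)\le1+\sqrt2$. Equality holds if $d=0$.*

*Proof.* We may assume $x_0=0$ and $f(0)<0$. By (3), $f'(z)\ge2(t_0-|z|)$, so $0<x^*\le t_0$. By (8), $e_n<e_0$, so $x=x_n$ is positive. On $[0,\max(x,x^*)]$ define

$$H(z)=f(z)+(T-z)^2,\qquad T=\max\Big\{t_0,\ \frac{f(x)-f(0)}{2x}-\frac x2\Big\}.$$

Then $H(0)\ge t_0^2-b\ge0$, and $0\le H''\le4$ almost everywhere. Also $H'(0)\ge0$, because $f'(0)\ge2t_0$ and $f'(0)$ differs from the mean slope on $[0,x]$ by at most $x$. Thus $H$ is nondecreasing.

The choice of $T$ gives $H(x)-H(0)\le2x^2$. Hence there is $z_0\in[0,x]$ such that $\widetilde H(z)=H(0)+2(z-z_0)_+^2$ agrees with $H$ at $x$. The difference $H-\widetilde H$ is nonnegative on $[0,z_0]$ and concave beyond $z_0$. It is therefore nonnegative to the left of $x$ and nonpositive to the right. (If $z_0=x$, use $H'(x)=0$.)

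So $H(z)$ lies between $\widetilde H(x)$ and $\widetilde H(z)$. The function $\widetilde H^{1/2}$ is nondecreasing and $\sqrt2$-Lipschitz, while $H(x^*)^{1/2}=T-x^*$. Consequently

$$T-x-\sqrt{H(x)}=\vartheta\,(x^*-x)\qquad\text{with }1\le\vartheta\le1+\sqrt2.$$

The left side is determined by the record, which proves the inequality.

For $d=0$, take the functions $z^2$ and $z^2-2(t_n-z)_+^2$ of [8, Proposition 1], with ordinary divided differences and starting points $t_{-1},t_0$. They have the same record, and their errors are $t_n$ and $t_n/(1+\sqrt2)$. □

## 4. Comments

We first evaluate (11) for three methods in the limiting case $d=0$.

$a_1$) For Newton's method, $K_n=1+\sqrt2$. The real line is already the worst space for $n\ge1$.

$a_2$) For the secant method, $\theta_n=t_{n-1}$ and $1/t_{n+1}=1/t_n+1/t_{n-1}$. Hence $K_n\to\phi+\sqrt{1+\phi^2}=3.520\ldots$, where $\phi$ is the golden ratio.

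$a_3$) For the simplified Newton method, $K_n\sim2/\tau_n\sim2n$. If the derivative is renewed every $m$ steps, then $t_{km+j}=2t_{km}\tau_j$ for $0\le j<m$, so $\sup_nK_n\sim2m$ as $m\to\infty$. By Theorem 3, the ratio at step $m-1$ is at least $(m-1)/640$ in every Euclidean space of dimension at least $m$. Thus saving derivative evaluations has a proportional cost in the precision of the error estimate.

We now compare our results with earlier ones.

$b_1$) On the problems of Theorem 2, with $q_n\ge0$, the lower bound [8, (12)] reads

$$e_n\ge\sqrt{s_n^2+\sigma_n\Delta_n}-s_n.$$

If $q_n<n$, then $\mu_n>0$ and the right side exceeds the attained value $L_n$. The bound is therefore false. The signs of $\|x_n-x_{p_n}\|$ and $\|x_{p_n}-x_{q_n}\|$ were reversed in solving the last inequality of its proof. Newton's method is unaffected.

For a direct check, apply the simplified Newton method to $f(x)=x+x^2-\frac14$ from $x_0=0$. Then $x_1=\frac14$ and $x_2=\frac3{16}$. Formula [8, (34)] asserts $e_1\ge0.103\ldots$, whereas $e_1=0.042\ldots$.

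$b_2$) On the problems of Theorem 2, the first upper bound in [8, (11)] equals $U_n$ with $\Delta_n$ replaced by its largest admissible value. It is therefore attained for all positive admissible $\Delta_0,\dots,\Delta_{n-1}$. In [8] this was shown for the lengths $t_k-t_{k+1}$.

$b_3$) Condition (2) is not stated in [8], although it holds in every particular case treated there. It cannot simply be omitted. In $C(1,\frac1{16},\frac12)$, take $f(x)=\frac x2-\frac1{16}$, $\delta f(x,y)=\frac12+x-y$, $x_0=0$ and $x_{-1}=-\frac12$. Then $\delta f(x_0,x_{-1})=1$, but $\delta f(x_{-1},x_0)=0$.

$b_4$) Two-sided bounds for Newton's method were given by Gragg and Tapia [3] and by Potra and Pták [9], and were unified by Yamamoto [12]. For secant and other Newton-like methods, see Schmidt [10], Moret [7], Yamamoto [13] and Argyros [1]. Theorem 1 uses their kind of argument, and we claim no novelty for its method. As far as we know, earlier sharpness results compare particular formulas or exhibit a function attaining one. Theorems 2 and 3 limit every estimate based on the record. They are worst-case statements, and an individual record may allow a narrower interval.

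$b_5$) Arguing from indistinguishable problems is the standard principle of information-based complexity [11]. Oracle bounds such as those of Jang and Ryu [6] limit how small the error can be made, whereas ours limit how well it can be known. Prescribing the step lengths is in the spirit of Greenbaum, Pták and Strakoš [4]. Step (i) of Theorem 3 was suggested by the almost invariant vectors of nilpotent shifts, as in Haagerup and de la Harpe [5].

For the simplified Newton method with $d=0$, Theorems 3 and 4 show that $\sup_n\kappa_n(\ell_2^N)$ grows at least linearly and at most exponentially in $N$. We have not determined its exact order.
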